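# Notes on a short proof that the Heuristic Rating Estimation equations have a positive solution when inconsistency is small

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heuristic Rating Estimation (HRE) approach ranks concepts by pairwise comparisons when the values of some of them are known in advance. The remaining values must satisfy a linear system $A\mu=b$. Kułakowski proved that this system has a unique, strictly positive solution if the comparison matrix is reciprocal and its Koczkodaj inconsistency index lies below an explicit bound.

This article derives that theorem from one entrywise inequality, $P^2\le qP$ with $q<1$, and a geometric series. The proof uses neither M-matrices nor eigenvalues, and it works under a weaker bound on the index. A separate supplement determines the best possible bound.

## 1 Introduction

Comparing alternatives two at a time is an old way of ranking them, and its best known quantitative form is Saaty's Analytic Hierarchy Process [12]. The HRE approach [5] adapts pairwise comparisons (PC) to the case in which some concepts already have known values. Each of the other values is required to be the average of its estimates. The resulting linear system $A\mu=b$ gives a ranking only if its solution is strictly positive. Kułakowski [7, Theorem 2] showed that a sufficiently small value of Koczkodaj's inconsistency index [3] guarantees this.

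The proof in [7] parametrises the entries of $A$, factors $A$ into two matrices and estimates the row sums of one factor. It then compares a quadratic condition with a linear one and applies Plemmons' characterisations of M-matrices [11]. M-matrix theory is also used for incomplete comparisons in [8].

The closest earlier work gives a second route, through eigenvalues. Szybowski, Kułakowski and Mazurek [13, Theorem 14] invert $A$ by a Neumann series under a condition on Saaty's index. Kułakowski [6, Lemma 1, Theorems 3 and 4] bounds Saaty's index and the principal eigenvalue in terms of Koczkodaj's index. These results can be combined to recover the theorem. That route needs the Perron–Frobenius theorem, estimates for the principal eigenvector, and the spectral criterion for the convergence of the series.

The proof below keeps the series but needs none of these three tools. It starts from the classical fact that a consistent $k\times k$ matrix $N$ satisfies $N^2=kN$. For an inconsistent matrix, Koczkodaj's index turns this identity into an entrywise inequality, which bounds all the powers of $N$ at once. Section 3 contains the whole proof and relies on no cited result. Section 4, which that proof does not use, finds the optimal bound on the index.

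## 2 Preliminaries

### 2.1 Pairwise comparisons and inconsistency

Let $c_1,\dots,c_n$, where $n\ge3$, be the concepts to be ranked. A PC matrix is an $n\times n$ matrix $M=(m_{ij})$ with positive entries, in which $m_{ij}$ estimates the ratio of the value of $c_i$ to the value of $c_j$.

**Definition 1.** $M$ is *reciprocal* if $m_{ij}m_{ji}=1$ for all $i,j$. It is *consistent* if $m_{il}m_{lj}=m_{ij}$ for all $i,j,l$.

**Definition 2.** *Koczkodaj's inconsistency index* of a reciprocal matrix $M$ is

$$
\mathscr K(M)=\max_{i,j,l\ \text{distinct}}\ \min\left\{\left|1-\frac{m_{ij}}{m_{il}m_{lj}}\right|,\ \left|1-\frac{m_{il}m_{lj}}{m_{ij}}\right|\right\}.
$$

As in [7], the index is defined for reciprocal matrices, so $M$ is reciprocal throughout. In particular $m_{ii}=1$. Inequalities between matrices or vectors, whether strict or not, are meant to hold in every entry.

### 2.2 Heuristic Rating Estimation equations

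Suppose that the values $\mu_1,\dots,\mu_k$ of the first $k$ concepts are unknown, and that the other $r=n-k\ge1$ values $\mu_{k+1},\dots,\mu_n$ are given positive numbers. The HRE approach requires that

$$
\mu_i=\frac1{n-1}\sum_{j\ne i}m_{ij}\mu_j\qquad(i=1,\dots,k).
$$

Let $\widetilde M=(m_{ij})_{i,j\le k}$ be the block of comparisons between the unknown concepts, and put $P=\widetilde M/n$. For $\mu=(\mu_1,\dots,\mu_k)^T$ the equations read $A\mu=b$, where

$$
A=I-\frac{\widetilde M-I}{n-1}=\frac{n}{n-1}\,(I-P),
\qquad
b_i=\frac1{n-1}\sum_{j>k}m_{ij}\mu_j>0. \tag{1}
$$

## 3 Short proof of the inconsistency based condition

By (1), it is enough to show that $I-P$ has an inverse with positive entries.

**Theorem 1** (Kułakowski [7]). *Let $M$ be a reciprocal $n\times n$ PC matrix, and let the number $r$ of known concepts satisfy $0<r\le n-2$. If*

$$
\mathscr K(M)<1-\frac{1+\sqrt{1+4(n-1)(n-r-2)}}{2(n-1)}, \tag{2}
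$$

*then $A\mu=b$ has exactly one solution, and this solution is strictly positive.*

*Proof.* Put $\alpha=1-\mathscr K(M)$. For $x>0$ we have $\min\{|1-x|,|1-1/x|\}=1-\min\{x,1/x\}$. Hence Definition 2 gives $0<\alpha\le1$ and

$$
m_{il}m_{lj}\le m_{ij}/\alpha. \tag{3}
$$

This also holds when two of the indices coincide, since then $m_{il}m_{lj}=m_{ij}$. Summing over $l\le k$, with the term $l=i$ kept exact, we obtain

$$
(\widetilde M^2)_{ij}=\sum_{l=1}^k m_{il}m_{lj}\le\Big(1+\frac{k-1}{\alpha}\Big)m_{ij}. \tag{4}
$$

In other words $P^2\le qP$, where $q=\frac1n\big(1+\frac{k-1}{\alpha}\big)$. Moreover $q<1$, because (2) and $n>k\ge2$ give

$$
(n-1)\alpha>\frac{1+\sqrt{1+4(k-1)(k-2)}}{2}=\frac{1+(2k-3)}{2}=k-1 .
$$

Since $P>0$, induction gives $0<P^t\le q^{t-1}P$ for all $t\ge1$. Thus $S=I+P+P^2+\cdots$ converges in every entry, $S>0$, and $(I-P)S=I$ by telescoping. By (1), $A$ is invertible and the only solution is $\mu=\frac{n-1}{n}Sb>0$. ∎

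The constant in (4) is the one that bounds the principal eigenvalue in [6, Theorem 4], and (3) is the reformulation of Definition 2 used in [6, 7]. The saving comes from applying (3) directly to the square of the matrix.

*Remark 1.* The further conclusion of [7], that $A$ is a nonsingular M-matrix, also follows. By definition this means that $A=sI-B$ with $B\ge0$ and $s$ greater than the spectral radius of $B$. Formula (1) is such a representation, because $P^t\to0$ forces every eigenvalue of $P$ to have modulus less than $1$.

*Remark 2.* In Theorem 1, condition (2) can be replaced by the weaker condition

$$
\mathscr K(\widetilde M)<\frac{r}{n-2}, \tag{5}
$$

where $\mathscr K(\widetilde M)$ is taken to be $0$ if $k=2$.

To see this, note that (4) involves only entries of $\widetilde M$, so we may take $\alpha=1-\mathscr K(\widetilde M)$, as in [7, Remark 2]. At least two terms of the sum in (4) equal $m_{ij}$: the terms $l=i$ and $l=j$ if $i\ne j$, and all the terms if $i=j$. Hence $P^2\le qP$ holds with $q=\frac1n\big(2+\frac{k-2}{\alpha}\big)$. For this $q$, the inequality $q<1$ is equivalent to (5), and the end of the proof is unchanged.

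Condition (5) is indeed weaker, since $\mathscr K(\widetilde M)\le\mathscr K(M)$ and the proof showed that (2) implies $\mathscr K(M)<r/(n-1)$. Table 1 compares the two bounds.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $n=3$ | 1 (0.5) | – | – | – | – |
| $n=4$ | 0.5 (0.232) | 1 (0.666) | – | – | – |
| $n=5$ | 0.333 (0.156) | 0.666 (0.359) | 1 (0.75) | – | – |
| $n=6$ | 0.25 (0.118) | 0.5 (0.259) | 0.75 (0.441) | 1 (0.8) | – |
| $n=7$ | 0.2 (0.095) | 0.4 (0.204) | 0.6 (0.333) | 0.8 (0.5) | 1 (0.833) |

**Table 1.** The bound (5), with the bound (2) in parentheses, truncated to three decimals.

## 4 Best possible inconsistency based condition

The optimal threshold in terms of Saaty's index is the subject of [13]. This supplement gives the counterpart for Koczkodaj's index. It uses the row geometric means of [1], the counting argument behind Landau's condition on tournament scores [10], and a matrix studied by Koczkodaj and Szwarc [4].

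The only result quoted is Karamata's inequality [2, 9]. Let $x_1\ge\dots\ge x_p$ and $y_1\ge\dots\ge y_p$ satisfy $x_1+\dots+x_d\le y_1+\dots+y_d$ for every $d\le p$, with equality for $d=p$. Then $\sum_d f(x_d)\le\sum_d f(y_d)$ for every convex $f:\mathbb R\to\mathbb R$.

**Theorem 2.** *Let $2\le k<n$ and $0<\alpha\le1$, and put $\Phi=\sum_{d=1}^{k-1}\alpha^{2d/k-1}$. Consider HRE systems with $k$ unknown concepts.*

1. *If $\Phi<n-1$, then for every reciprocal $n\times n$ PC matrix $M$ with $\mathscr K(M)\le1-\alpha$ the system $A\mu=b$ has exactly one solution, and this solution is strictly positive.*
2. *If $\Phi\ge n-1$, then there is a reciprocal $n\times n$ PC matrix $M$ with $\mathscr K(M)=1-\alpha$ for which the system has no strictly positive solution.*

*Proof.* For the first part, let $g_i=\big(\prod_{l\le k}m_{il}\big)^{1/k}$ for $i\le k$, and let $L=-\ln\alpha$. Fix $i\le k$ and put $V=\{1,\dots,k\}\setminus\{i\}$. For $j,l\in V$ define $\theta_{jl}=\ln(m_{ij}m_{jl}m_{li})$ and

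$$
x_j=\ln\frac{m_{ij}g_j}{g_i}=\frac1k\sum_{l\in V}\theta_{jl}.
$$

Inequality (3) holds for the present $\alpha$, so together with reciprocity it gives $\theta_{jl}=-\theta_{lj}\le L$. If we sum $x_j$ over a set $J\subseteq V$ with $d$ elements, the terms with $l\in J$ cancel. Therefore

$$
\sum_{j\in J}x_j\le\frac{d(k-1-d)}{k}L=y_1+\dots+y_d,
\qquad\text{where } y_s=\Big(1-\frac{2s}{k}\Big)L,
$$

and both sides vanish for $J=V$. Karamata's inequality gives $\sum_{j\in V}e^{x_j}\le\sum_{s=1}^{k-1}e^{y_s}=\Phi$. As $i$ was arbitrary, $Pg\le qg$ with $q=(1+\Phi)/n<1$. Hence $(P^t)_{ij}\le q^tg_i/g_j$, the series $\sum_t P^t$ converges, and we conclude as in Theorem 1.

For the second part, let $M$ be the reciprocal matrix with $m_{ij}=1/\alpha$ for all $i<j$. Every ratio in Definition 2 is $\alpha$ or $1/\alpha$, so $\mathscr K(M)=1-\alpha$. Put $v_i=\alpha^{-2i/k}$ for $i\le k$. For distinct $i,j\le k$ we have $v_im_{ij}/v_j=\alpha^{2d/k-1}$, where $d\in\{1,\dots,k-1\}$ is the residue of $j-i$ modulo $k$. Thus $v^T\widetilde M=(1+\Phi)v^T$. A solution $\mu>0$ would give

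$$
0<(n-1)\,v^Tb=v^T(nI-\widetilde M)\mu=(n-1-\Phi)\,v^T\mu\le0,
$$

which is impossible. ∎

For example, if $n=5$ and $r=1$, the condition is $\alpha^{1/2}+\alpha^{-1/2}<3$. The optimal bound on $\mathscr K(M)$ is then $(3\sqrt5-5)/2\approx0.854$.

## 5 Summary

Koczkodaj's index limits how far an indirect comparison $m_{il}m_{lj}$ can exceed the direct comparison $m_{ij}$. The entries of the square of a PC matrix are sums of indirect comparisons, so the index bounds the square by a multiple of the matrix itself. For a reciprocal matrix satisfying (2), or the weaker condition (5), this makes the Neumann series for $A^{-1}$ converge. Existence, uniqueness and positivity of the HRE solution then follow together. With the additional estimate of Section 4, the same series reaches the optimal bound.
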